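# A Short Proof of the Exponential Bound for Adaptive Fourier–Legendre Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostrovsky and Zelikov stated an exponential tail bound for the loss of an adaptive Legendre series estimator of regression. We prove it with a larger exponent, no iterated logarithm and an explicit leading constant. The proof applies one elementary concentration inequality to the square roots of the criterion and of the loss. The printed statement needs small corrections, and examples show that they cannot be omitted. The companion statement for densities is false; we disprove it and establish a restricted version.

**Keywords:** adaptive estimation, regression, density, Legendre polynomials, concentration, confidence interval.

*Mathematics Subject Classification.* 62G08 (Primary); 62G07, 41A10 (Secondary).

## Acknowledgment

The estimator, the constant $1/(1-\gamma)$, and the idea that the criterion imitates the risk belong to E. Ostrovsky and his coauthors. Other borrowed ideas are credited where they are used.

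## 1. Introduction.

A projection estimator (Tchentsov, 1972) requires a choice of the number $N$ of summands. The rule studied here minimizes the sum of the squared empirical coefficients with indices in $(N,2N]$.

For the trigonometric system this rule was analysed in (Bobrov, Ostrovsky, 1997) and, by semi-invariants and metric entropy, in (Ostrovsky, Sirota, 2004). It is a form of the quasi-optimality criterion for inverse problems; see (Bauer, Reiß, 2008) for a Gaussian average-case analysis.

The Legendre case is the subject of (Ostrovsky, Zelikov, 2007), cited below as OZ. Their argument uses exponential bounds for polynomial martingales and a law of the iterated logarithm uniform in $N$, and refers several steps to the trigonometric paper. The multivariate sequel (Ostrovsky, Sirota, 2008) takes the same route. We know of no other proof.

**The square roots of the criterion and of the loss are lengths of affine images of the noise. Their fluctuations are governed by an operator norm and are small enough for a plain union bound over $N$.**

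No martingales, chaining or iterated logarithm are therefore needed. The regression proof quotes only classical properties of Legendre polynomials. It includes proofs of the concentration inequality and of the discretization estimates, which OZ respectively cite and omit.

## 2. Problem statement. Notation. Conditions.

Put
$$
\mu(g)=\tfrac12\int_{-1}^1 g\,dx,\qquad \|g\|^2=\mu(g^2),\qquad \varphi(x)=\sqrt{1-x^2}.
$$
The polynomials $L_k=\sqrt{2k+1}\,P_k$, where $P_k$ are the Legendre polynomials, are orthonormal for $\mu$. For $f=\sum c_kL_k\in L_2(\mu)$ let
$$
\rho(N)=\sum_{k>N}c_k^2,\qquad b(N)=\rho(N)-\rho(2N).
$$
Throughout, $n\ge16$, and the candidate degrees are the integers $1\le N\le n/3$.

**R. Regression.** One observes $y_i=f(x_i)+\xi_i$ at $x_i=-1+2i/n$, $i=1,\dots,n$. The errors are independent, identically distributed and centered, with variance $\sigma^2>0$. Set
$$
\mu_n(g)=\frac1n\sum_i g(x_i),\qquad \hat c_k=\frac1n\sum_i y_iL_k(x_i),\qquad c_k(n)=\mu_n(fL_k).
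$$

**D. Density.** One observes independent $\xi_1,\dots,\xi_n$ with law $f\,d\mu$. Set $\hat c_k=n^{-1}\sum_iL_k(\xi_i)$, $c_k(n)=c_k$ and $\sigma=1$.

In both problems
$$
\tau(N)=\sum_{k=N+1}^{2N}\hat c_k^2,\qquad \hat N\in\operatorname*{argmin}_N\tau(N),\qquad \tau^*=\tau(\hat N),\qquad \hat f=\sum_{k\le\hat N}\hat c_kL_k .
$$
The benchmarks are
$$
A(n,N)=\rho(N)+\frac{\sigma^2N}{n},\qquad B(n,N)=\sum_{k=N+1}^{2N}c_k(n)^2+\frac{\sigma^2N}{n}.
$$
Their minima over $N$ are $A(n)$ and $B(n)=B(n,N^0)$. We study
$$
X_n=\|\hat f-f\|^2/B(n).
$$

**Conditions taken from OZ.** We always assume
$$
(\gamma1):\qquad \gamma=\limsup_{N\to\infty}\rho(2N)/\rho(N)<1 .
$$
In problem R we assume $\gamma<1/2$, which is their condition $\beta>1/2$, and, for some $q,Q>0$,
$$
(Rq):\qquad \mathbf P(|\xi_1|>x)\le\exp(-(x/Q)^q),\quad x>0 .
$$

**Corrections.** OZ combine the weight $1/n$ with the measure $dx$. In regression this gives $c_k(n)\to c_k/2$, whereas their calculations use $c_k(n)\to c_k$. Taking the measure $dx/2$ repairs this. We also make two tacit assumptions explicit.

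* $(\gamma+)$: $b(N)>0$ for every $N\ge1$. OZ use the relation $A(n)\asymp B(n)$, which requires this. Compare condition (14) in (Formica, Ostrovsky, Sirota, 2024).
* $(Rc)$: in problem R, $f$ is continuous on $(-1,1)$. As shown below, this only says that the sampled function is the sum of its series.

Remark 1 shows that neither can be dropped. By $(\gamma1)$ and $(\gamma+)$,
$$
\rho(N)\le C\,b(N). \tag{2.1}
$$
Positive constants $c,C$ may change from line to line. They may depend on $f$ and the error law, but not on $n$ or $N$.

**Classical facts.** From $|P_k|\le1$ and Legendre's equation $(\varphi^2P_k')'=-k(k+1)P_k$, every polynomial $g$ of degree less than $D$ satisfies
$$
\sup|g|\le D\|g\|,\qquad \|\varphi g'\|\le D\|g\| . \tag{2.2}
$$
Bernstein's bound and Laplace's formula (Szegő, 1959, Theorems 7.3.3 and 8.21.2) read
$$
L_k^2\le \frac C\varphi,\qquad L_k(\cos t)=\frac{2\cos((k+\frac12)t-\frac\pi4)}{\sqrt{\pi\sin t}}+O(1/k), \tag{2.3}
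$$
the latter locally uniformly in $(0,\pi)$. Summing geometric progressions gives, for interior points $x\ne y$,
$$
\frac1N\sum_{k=N+1}^{2N}L_k(x)^2\to\frac2{\pi\varphi(x)},\qquad \frac1N\sum_{k=N+1}^{2N}L_k(x)L_k(y)\to0 . \tag{2.4}
$$
The first limit is locally uniform.

If $\gamma<1/2$, then
$$
\sum_{j\ge0}\sqrt{2^j\rho(2^j)}<\infty . \tag{2.5}
$$
Hence $\rho(N)=o(1/N)$ and $\sum|c_k|<\infty$. By (2.3), the series of $f$ then converges locally uniformly in $(-1,1)$.

## 3. Formulation of the main results.

Let $s=\min(q,2)$ and $K_R=1/(1-\gamma)$, so that $K_R<2$ in problem R. The index of OZ is $r=2q/(q+4)$ for $q<2$ and $r=q/(q+1)$ for $q\ge2$. For every $q$ we have $s/4>r/2$.

**Theorem R(q).** *In problem R, under the conditions of Section 2, for every $u_0>0$ there is $c>0$ such that for all $n\ge16$ and $u\ge u_0$*
$$
\mathbf P\big(\operatorname{dist}(X_n,[1,K_R])>u\big)\le2\exp\big(-c\,(u\,nA(n))^{s/4}\big). \tag{3.1}
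$$
*In particular, if $Q\ge1$, then $\zeta_R=Q^{-2}(X_n-K_R)$ satisfies the inequality of OZ:*
$$
\mathbf P(|\zeta_R|>u)\le2\exp\big(-c\,(u\,nA(n))^{r/2}/\log\log n\big),\qquad u>1. \tag{3.2}
$$
*The same bound holds for $\mathbf P(\zeta_R>u)$ for every $Q>0$.*

The requirement $Q\ge1$ excludes no error law, since $(Rq)$ persists when $Q$ grows; the proof in OZ also sets $Q=1$. For small $Q$ the two-sided bound can fail whatever $K_R$ is chosen (Remark 1).

**Theorem R(q) a.s.** *If in addition $\sum_n\exp(-\varepsilon(nA(n))^{s/4})<\infty$ for all $\varepsilon>0$, then almost surely*
$$
\tau^*/B(n)\to1,\qquad 1\le\liminf X_n\le\limsup X_n\le K_R .
$$

This series condition follows from condition (3.3) of OZ.

**Theorem D.** *Consider problem D under $(\gamma1)$ and $(\gamma+)$.*

*(i) Suppose $f\le C\varphi^{-1/2}$ a.e.; this holds if $f$ is bounded or if $\gamma<1/2$. Then for some $K_D=K_D(f)$*
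$$
\mathbf P\big(n\|\hat f-f\|^2>K_D\,t\big)\le2\exp\big(-\sqrt{\min(t,n/t)}\,\big),\qquad t\ge nA(n). \tag{3.3}
$$

*(ii) Suppose $f$ is bounded away from zero near $1$. Then no constants $K,c>0$ give*
$$
\mathbf P(X_n>K+u)\le2\exp\big(-c\sqrt{u\,nA(n)}/\log\log n\big)\quad\text{for all } n\ge16,\ u>1. \tag{3.4}
$$

Thus Theorem D(q) of OZ is false. The choice between $dx$ and $dx/2$ affects only constants here. Part (i) recovers the claimed form of the upper tail only for $t\le\sqrt n$, and with a constant depending on $f$.

## 4. Proofs.

We begin with problem R.

### STEP 1. Concentration of a length.

Write $|\cdot|$ for Euclidean length, $\|T\|$ for an operator norm and $\|\cdot\|_p$ for the norm in $L_p(\mathbf P)$.

**Lemma 1.** *Let $Y=|a+T\xi|$, where $\xi=(\xi_i)$, $a$ is a fixed vector and $T$ a fixed matrix. Put $H=(\mathbf EY^2)^{1/2}$. Then*
$$
\mathbf P(|Y-H|>x\|T\|)\le2\exp(-cx^s),\qquad x>0,
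$$
*where $c$ depends only on $s$ and the law of $\xi_1$.*

For $a=0$ this is a known consequence of the Hanson–Wright inequality; see (Rudelson, Vershynin, 2013) for $s=2$ and (Sambale, 2020, Proposition 2.2) in general. The direct proof below uses the decoupling found in the former paper. Its two scalar bounds are also known (Gluskin, Kwapień, 1995; Hitczenko et al., 1997).

**Proof.** Assume $\|T\|=1$ and let $p\ge2$ be even. Condition $(Rq)$ gives $\|\xi_1\|_j\le Cj^{1/s}$ for $j\ge1$.

*Linear forms.* We have
$$
\|\langle v,\xi\rangle\|_p\le Cp^{1/s}|v| . \tag{4.1}
$$
Indeed, by Jensen's inequality we may replace $\xi$ by $\xi-\xi'$, with $\xi'$ an independent copy. The expanded $p$-th moment then contains only even moments of order at most $p$, with nonnegative coefficients. These are dominated by the moments of $Cp^{1/s-1/2}\theta$, with $\theta$ standard normal. So the norm is at most $Cp^{1/s-1/2}|v|\,\|\theta\|_p$.

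*Diagonal forms.* Let $\eta_i=\xi_i^2-\sigma^2$ and $0\le d_i\le1$. If $0<z\le cp^{1-2/s}$ with $c$ small, then for $2\le j\le p$
$$
z^j\,\mathbf E|\eta_1|^j/j!\le(Czj^{2/s-1})^j\le Cz^2j^{4/s}2^{-j}.
$$
Since $\mathbf E\eta_i=0$, the multinomial formula gives
$$
\frac{z^p}{p!}\,\mathbf E\langle d,\eta\rangle^p\le\prod_i\Big(1+\sum_{j=2}^p\frac{(zd_i)^j\,\mathbf E|\eta_1|^j}{j!}\Big)\le e^{Cz^2|d|^2}.
$$
The choice $z=\min(cp^{1-2/s},\sqrt p/|d|)$ yields
$$
\|\langle d,\eta\rangle\|_p\le C(\sqrt p\,|d|+p^{2/s}). \tag{4.2}
$$

*Conclusion.* With $G=T^*T$ and $d_i=G_{ii}$,
$$
Y^2-H^2=2\langle T^*a,\xi\rangle+\langle d,\eta\rangle+\sum_{i\ne j}G_{ij}\xi_i\xi_j .
$$
Here $|T^*a|\le H$ and $|d|^2\le\operatorname{tr}G\le H^2/\sigma^2$.

The last sum is the average of $4\langle T\xi_I,T\xi_{I^c}\rangle$ over all index sets $I$, where $\xi_I$ keeps only the coordinates in $I$. Apply (4.1) conditionally on $\xi_I$, and then Jensen's inequality. This bounds the norm of the sum by $Cp^{1/s}\|\,|T\xi|\,\|_p\le Cp^{1/s}(2H+\Delta)$, where $\Delta=\|Y-H\|_p$.

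Since $|Y^2-H^2|$ dominates both $H|Y-H|$ and $|Y-H|^2$, we obtain
$$
\tfrac12\Delta(H+\Delta)\le\|Y^2-H^2\|_p\le Cp^{1/s}(H+\Delta)+Cp^{2/s}.
$$
Hence $\Delta\le Cp^{1/s}$, and Markov's inequality finishes the proof. ∎

### STEP 2. The grid.

**Lemma 2.** *The following hold uniformly over polynomials $h$ of degree at most $2N$ with $\|h\|=1$.*

*(a) $\mu_n(h^2)\le C(1+N^2/n)$, and $\mu_n(h^2)\to1$ as $N/\sqrt n\to0$.*

*(b) $n^{-1}\sum_{|x_i|\le1/2}h(x_i)^2\le C$.*

*(c) The quantity $n\sum_{k\le2N}(c_k(n)-c_k)^2$ is at most $CN$. As $n\to\infty$, it is $o(N)$ uniformly in $N\le\sqrt n$.*

As is usual for Marcinkiewicz–Zygmund inequalities, we compare a polynomial with a step function through a bound on its derivative; see (Kolomoitsev, Tikhonov, 2024).

**Proof.** Let $\bar g=g(x_i)$ on $I_i=[x_i-1/n,x_i+1/n)$ for $1\le i<n$, and let $\bar g=0$ on the two remaining end pieces. Put $w=\max(\varphi,n^{-1/2})$. We claim that for $\deg g<D$
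$$
\mu(g^2/\varphi)\le CD\|g\|^2,\qquad \mu\big(w(\bar g-g)^2\big)\le C\frac Dn\|g\|^2,\qquad \mu(\bar g^2/w)\le CD\|g\|^2 . \tag{4.3}
$$

Since $(x\varphi)'=2\varphi-1/\varphi$, we have $\mu(g^2/\varphi)=2\mu(\varphi g^2)+2\mu(x\varphi gg')$. So (2.2) gives the first bound.

Next, the inequality $(y-z)^2\le2\big|y|y|-z|z|\big|$ shows that $(\bar g-g)^2\le4\int_{I_i}|gg'|\,dx$ on $I_i$. On this cell $w=\varphi$ varies by a factor of at most $3$. The cells therefore contribute at most $Cn^{-1}\mu(\varphi|gg'|)\le CD\|g\|^2/n$ to the second integral. On the end pieces $w\le2/(n\varphi)$, and the first bound applies.

The third bound follows from the other two, because $1/w\le\min(1/\varphi,nw)$.

(a) We have $\mu_n(h^2)=\|\bar h\|^2+h(1)^2/n$, where $\|\bar h-h\|^2\le CN/\sqrt n$ and $|h(1)|\le3N$.

(b) On the cells concerned $w\ge1/2$, and $\mu(w\bar h^2)\le2+CN/n$.

(c) By duality, $\big(\sum_{k\le2N}(c_k(n)-c_k)^2\big)^{1/2}$ is the supremum over $h$ of
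$$
\mu_n(fh)-\mu(fh)=R(f,h)+f(1)h(1)/n,\qquad R(g,h):=\mu(\bar g\bar h-gh).
$$
The endpoint term is $O(N/n)$. Write $\bar g\bar h-gh=(\bar g-g)\bar h+g(\bar h-h)$. The Cauchy–Schwarz inequality and (4.3) give
$$
|R(g,h)|\le C\sqrt{DN/n}\,\|g\|,\qquad \deg g<D. \tag{4.4}
$$
Let $S_J$ be the partial sum of $f$ through degree $2^J$. The series converges in $L_2$ and, by $(Rc)$, to $f$ at the interior nodes. Summing (4.4) over dyadic blocks,
$$
|R(f-S_J,h)|\le C\sqrt{N/n}\,\sum_{j\ge J}\sqrt{2^j\rho(2^j)} .
$$
Taking $J=0$ and applying (4.4) also to $S_0$ proves the first assertion.

For fixed $J$, by (2.2) and the Cauchy–Schwarz inequality,
$$
|R(S_J,h)|\le\frac1n\Big(\int_{|x|\le1-1/n}|(S_Jh)'|\,dx+\sup|S_Jh|\Big)\le C_J\frac{N\sqrt{\log n}}n .
$$
This is $o(\sqrt{N/n})$ for $N\le\sqrt n$. Let $n\to\infty$ and then $J\to\infty$, using (2.5). ∎

### STEP 3. The criterion and the loss at a fixed $N$.

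Put
$$
m=nB(n),\qquad U(N)=\sqrt{n\tau(N)},\qquad V(N)=\sqrt n\,\Big\|\sum_{k\le N}\hat c_kL_k-f\Big\|,
$$
so that $X_n=V(\hat N)^2/m$. The mean squares of $U$ and $V$ are
$$
U_0(N)^2=n\sum_{k=N+1}^{2N}c_k(n)^2+\sigma^2\sum_{k=N+1}^{2N}\mu_n(L_k^2),
$$
$$
V_0(N)^2=n\rho(N)+n\sum_{k\le N}(c_k(n)-c_k)^2+\sigma^2\sum_{k\le N}\mu_n(L_k^2).
$$

Lemma 2(c) and (2.1) give $B(n,N)\asymp b(N)+\sigma^2N/n\asymp A(n,N)$, so $m\asymp nA(n)$. Since $0<\rho(N)=o(1/N)$, it follows that
$$
m\to\infty,\qquad m=o(\sqrt n).
$$
Also $1\le N^0\le m/\sigma^2$.

By Lemma 2 and (2.1), for all $N$,
$$
V_0^2\le CU_0^2+CN(1+N^2/n). \tag{4.5}
$$
Uniformly in any range $N\le M_n=o(\sqrt n)$, the same lemma gives
$$
U_0^2\sim nB(n,N)\sim nb(N)+\sigma^2N,\qquad V_0^2\sim n\rho(N)+\sigma^2N . \tag{4.6}
$$
In particular, $U_0(N^0)^2\sim m$.

Both $U(N)$ and $V(N)$ have the form $|a+T\xi|$. The nonzero rows of $T$ are among the vectors $(n^{-1/2}L_k(x_i))_i$, $k\le2N$. Thus $\|T\|^2\le\sup_h\mu_n(h^2)$, and Lemmas 1 and 2(a) yield
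$$
\mathbf P(|U-U_0|>x)+\mathbf P(|V-V_0|>x)\le4\exp\Big[-c\Big(\frac{x^2}{1+N^2/n}\Big)^{s/2}\Big]. \tag{4.7}
$$

### STEP 4. Large $N$ are rarely selected.

Condition on the errors at the nodes with $|x_i|>1/2$. Then $U(N)$ is the length of an affine image of the remaining errors, with operator norm at most $C$ by Lemma 2(b).

At least $n/4$ nodes remain. By (2.4), the conditional mean square of $U(N)$ is at least $4\kappa N$ for $N\ge N_1$, with constants $\kappa>0$ and $N_1$. Lemma 1 gives
$$
\mathbf P\big(U(N)^2\le\kappa N\big)\le2\exp(-cN^{s/2}),\qquad N\ge N_1 . \tag{4.8}
$$

Now use a threshold, as in (Bauer, Reiß, 2008, Proposition 3.3). If $\hat N>M$, then either $U(N)^2\le\kappa N$ for some $N>M$, or $U(N^0)^2>\kappa M$. Choose a constant $C_0$ with $C_0m\ge\max(N_1,N^0,4U_0(N^0)^2/\kappa)$ for all $n$. Summing (4.8) and applying (4.7) at $N^0\le C\sqrt n$, we get
$$
\mathbf P(\hat N>M)\le C\exp(-cM^{s/2}),\qquad M\ge C_0m . \tag{4.9}
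$$

### STEP 5. Comparison.

Fix $\varepsilon\in(0,1]$. For $x\ge\varepsilon\sqrt m$ put $M=C_0m+x$, and let $\Omega(x)$ be the event
$$
\hat N\le M,\qquad |U(N)-U_0(N)|\le x\ \text{ and }\ |V(N)-V_0(N)|\le x\ \text{ for all }N\le M .
$$
Each $N\le M$ satisfies $N\le2C_0m\le C\sqrt n$ or $N\le2x$. As $N^2/n\le N$, in either case
$$
1+N^2/n\le C_\varepsilon x,\qquad N(1+N^2/n)\le C_\varepsilon x^2 . \tag{4.10}
$$
There are at most $C_\varepsilon x^2$ such $N$. Hence (4.7), (4.9) and the union bound give
$$
\mathbf P(\Omega(x)^c)\le C_\varepsilon\exp(-c_\varepsilon x^{s/2}). \tag{4.11}
$$
On $\Omega(x)$, the inequality $U(\hat N)\le U(N^0)$ implies
$$
U_0(\hat N)\le U_0(N^0)+2x . \tag{4.12}
$$

*Large $u$.* Take $\varepsilon=1$. By (4.5), (4.10) and (4.12), we have $V(\hat N)^2\le C_1x^2$ on $\Omega(x)$, with a constant $C_1\ge1$. For $u\ge C_1$ choose $x^2=um/C_1$. Then $X_n\le u$ on $\Omega(x)$, so
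$$
\mathbf P\big(\operatorname{dist}(X_n,[1,K_R])>u\big)\le C\exp(-c(um)^{s/4}). \tag{4.13}
$$

*Bounded $u$.* Take $x=\varepsilon\sqrt m$. Now $M=o(\sqrt n)$, so (4.6) applies. The terms $o(1)$ below are non-random. On $\Omega(x)$,
$$
(1-o(1))\,m\le U_0(\hat N)^2\le(1+2\varepsilon+o(1))^2\,m .
$$
In particular $b(\hat N)\le Cm/n\to0$. By $(\gamma+)$, $\hat N\to\infty$ uniformly on $\Omega(x)$. Then $(\gamma1)$ gives $b(\hat N)\le\rho(\hat N)\le(K_R+o(1))\,b(\hat N)$. Inserting this in (4.6),
$$
1-\varepsilon-o(1)\le\sqrt{X_n}\le(1+2\varepsilon)\sqrt{K_R}+\varepsilon+o(1). \tag{4.14}
$$
For small $\varepsilon$ and large $n$, this puts $X_n$ within $u_0$ of $[1,K_R]$. So (4.11) gives (4.13) for $u_0\le u\le C_1$ as well. The finitely many remaining $n$ are covered by enlarging $C$.

Since $m\asymp nA(n)$, and $\min(1,Ce^{-y})\le2e^{-y/\log_2C}$ for $C\ge2$, we obtain (3.1).

Finally, $\zeta_R>u$ implies $\operatorname{dist}(X_n,[1,K_R])>Q^2u$. If $Q\ge1$ and $u>1$, then $|\zeta_R|>u$ implies that this distance exceeds $u-(K_R-1)\ge(2-K_R)u$. As $s/4>r/2$, $nA(n)\ge\sigma^2$ and $\log\log n>1$, the remaining assertions of Theorem R(q) follow. ∎

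**Proof of Theorem R(q) a.s.** On $\Omega(x)$ we have $U_0(\hat N)-x\le U(\hat N)\le U_0(N^0)+x$. For $x=\varepsilon\sqrt m$ this gives
$$
\big|\sqrt{\tau^*/B(n)}-1\big|\le\varepsilon+o(1). \tag{4.15}
$$
Apply the Borel–Cantelli lemma to (4.11), and let $\varepsilon\to0$ along a sequence in (4.14) and (4.15). ∎

**Remark 1 (the corrections are needed).**

*Condition $(\gamma+)$.* Suppose $b(N_*)=0$, as happens for every odd $f$ with $N_*=1$. By Lemma 2, $nB(n)$ and $n\,\mathbf E\tau(N_*)$ are bounded. Inequality (4.8) does not use $(\gamma+)$, and shows that $\hat N$ is bounded in probability. The loss is at least $\rho(\hat N)>0$, so $X_n\to\infty$ in probability.

*Condition $(Rc)$.* Add to an admissible $f$ the function equal to $1/j$ at odd multiples of $2^{-j}$, $j\ge1$, and to $0$ elsewhere. This function is Riemann integrable and changes no $c_k$. For $n=2^J$, however, $c_0(n)-c_0\ge c/\log n$. The loss then exceeds $c/\log^2n$ with probability tending to one, while $A(n)=o(n^{-1/2})$. So (3.2) and $A(n)\asymp B(n)$ cannot both hold.

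*Small $Q$.* Take $f=\sum_{j\ge1}2^{-j}L_{2^j}$ and $\sigma=1$. Along $n=4\cdot8^J$ and $n=2\cdot8^J$, the asymptotic minimizers of $b(N)+N/n$ satisfy $2^J\le N\le(1+o(1))2^J$. By Step 5 and (4.6), $X_n$ tends in probability to $7/6$ and $10/9$ respectively. Scaling $f$ and the errors together preserves $X_n$ and makes $Q$ arbitrarily small. But (3.2) would place both limits within $2Q^2$ of one constant.

### The density problem.

**Proof of Theorem D(i).** We first replace (4.8), using characteristic functions in the manner of Esseen and of (Halász, 1977). Let $h=\sum_{k=N+1}^{2N}\theta_kL_k$, where the $\theta_k$ are independent standard normal variables. Put $d\nu=\min(f,1)\,d\mu$ and
$$
\Phi(\theta)=\Big(n\iint\sin^2\frac{h(x)-h(y)}{2\sqrt n}\,d\nu(x)\,d\nu(y)\Big)^{1/2}.
$$
For independent copies $Y,Y'$ we have $|\mathbf Ee^{iY}|^2=1-2\,\mathbf E\sin^2\frac{Y-Y'}2$. Therefore
$$
\mathbf Ee^{-n\tau(N)/2}=\mathbf E_\theta\big(\mathbf E_\xi e^{ih(\xi_1)/\sqrt n}\big)^n\le\mathbf Ee^{-\Phi^2}.
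$$
Let $d_N(x,y)=\sum_{k=N+1}^{2N}(L_k(x)-L_k(y))^2$. By (2.4) and Fatou's lemma, for large $N$,
$$
\mathbf E\Phi^2=\frac n2\iint(1-e^{-d_N/(2n)})\,d\nu\,d\nu\ge\frac N2\iint(1-e^{-d_N/(2N)})\,d\nu\,d\nu\ge cN .
$$
By Parseval's identity, $\Phi$ is 1-Lipschitz. Gaussian concentration (Boucheron et al., 2013) gives $\operatorname{Var}\Phi\le1$ and $\mathbf P(\Phi\le\mathbf E\Phi-x)\le e^{-x^2/2}$. Thus $\mathbf Ee^{-\Phi^2}\le Ce^{-cN}$, and for some $\kappa>0$
$$
\mathbf P(n\tau(N)\le\kappa N)\le Ce^{-cN}. \tag{4.16}
$$

We also need the following form of Talagrand's inequality (Bousquet, 2002). Let $S$ be a sum of independent, identically distributed, centered vectors of length at most $\ell$, and let $v=\sup_{|a|=1}\mathbf E\langle a,S\rangle^2$. Then
$$
\mathbf P\big(|S|>2\,\mathbf E|S|+\sqrt{2vy}+2\ell y\big)\le e^{-y},\qquad y>0.
$$
Apply this to $S=\sqrt n\,(\hat c_k-c_k)_{k\le2M}$, $M\ge1$, and write $W(M)=|S|$. The hypothesis on $f$, together with (2.2), (2.3) and (4.3), gives
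$$
\ell\le CM/\sqrt n,\qquad \mathbf EW(M)^2\le CM\mu(\varphi^{-3/2})\le CM,\qquad v\le C\sup_g\mu(g^2/\varphi)^{1/2}\le C\sqrt M,
$$
where $g$ ranges over polynomials of degree at most $2M$ and norm one. Take $y=2\sqrt{\min(t,n/t)}$. For fixed $\Lambda\ge1$ it follows that $W(\Lambda t)\le C_\Lambda\sqrt t$ outside an event of probability $e^{-y}$.

A minimizer $N_*$ of $A(n,N)$ has $N_*\le t$ and $n\rho(N_*)\le t$. The case $\Lambda=1$ therefore gives $n\tau^*\le n\tau(N_*)\le Ct$. For a large fixed $\Lambda$, summing (4.16) then gives $\hat N\le\Lambda t$ outside a further event of probability $e^{-y}$. Outside a third such event, (2.1) yields
$$
n\|\hat f-f\|^2\le W(\Lambda t)^2+Cnb(\hat N)\le C\big(W(\Lambda t)^2+n\tau^*\big)\le K_Dt .
$$
Finally, $\min(1,3e^{-y})\le2e^{-y/2}$. ∎

**Proof of Theorem D(ii).** Let $\psi$ be a smooth probability density on the line, positive exactly on $(1,2)$. Put $\delta=n^{-6/5}$ and $\psi_n(x)=\delta^{-1}\psi((1-x)/\delta)$. Cut the support of $\psi_n$ into $n$ intervals $J_i$ of $\psi_n$-mass $1/n$. Each has length at least $c\delta/n$. For large $n$, the event $\{\xi_i\in J_i\text{ for all }i\}$ thus has probability at least $e^{-Cn\log n}$. We work on this event.

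Let $D=n^{3/5}/4$. By Markov's polynomial inequality $|P_k'|\le k^2$, we have $P_k(\xi_i)\ge1/2$ for $k\le2D$. Hence $\hat c_k^2\ge(2k+1)/4$ for these $k$, and $\tau(N)>1$ for all $N\le D$.

Now let $k\asymp n^{2/3}$. Using Legendre's equation seven times and integrating by parts gives $|\int\psi_nP_k\,dx|\le C(k^2\delta)^{-7}$. Also
$$
\Big|\frac1n\sum_iP_k(\xi_i)-\int\psi_nP_k\,dx\Big|\le\frac{k^2\delta}n .
$$
Both bounds are $O(n^{-13/15})$, so $\tau(\lfloor n^{2/3}\rfloor)=O(n^{-2/5})$.

For large $n$ it follows that $\hat N>D$, whence $\|\hat f-f\|^2\ge cn^{6/5}$. With $u=cn^{6/5}/(2B(n))$, inequality (3.4) would bound the probability of our event by $2\exp(-cn^{11/10}/\log\log n)$. This contradicts the lower bound $e^{-Cn\log n}$. ∎

A density meeting the hypotheses of (ii) and those of OZ is $1+\varepsilon\sum_{j\ge1}2^{-j}L_{2^j}$, with $\varepsilon>0$ small.

## 5. Adaptive confidence intervals.

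In problem R one need not estimate $\gamma$ to obtain a confidence ball. Since $K_R<2$, relations (4.11), (4.14) and (4.15), with $\varepsilon$ small, give
$$
\mathbf P\big(\|\hat f-f\|^2>2\tau^*\big)\le2\exp\big(-c\,(nA(n))^{s/4}\big).
$$
So the ball with centre $\hat f$ and radius $\sqrt{2\tau^*}$ covers $f$ with probability tending to one. Its radius is computed from the data alone and is of order $\sqrt{A(n)}$ in probability. As $c$ depends on $f$, this coverage holds for each fixed admissible $f$; no uniformity is claimed.
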